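# A Short Proof of the Regret Bound for Submodular Bandits Under Multiple Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takemori, Sato, Sonoda, Singh and Ohkuma studied the *linear submodular bandit problem* under $l$ *knapsack constraints* and a *$k$-system constraint*. They bounded the approximation regret of their algorithm AFSM-UCB at the ratio $\frac{1}{(1+\varepsilon)(k+2l+1)}$. We give a simpler proof of this bound. One counting inequality replaces the case analysis, the splitting of the optimal set, the auxiliary greedy algorithm and the imported partition lemma of the original proof. The only result we quote is the standard self-normalized concentration inequality. The argument halves the constant in the linear model, and it covers the kernelized model and every regularization parameter. The printed statement needs two corrections of normalization, and we show by examples that it is false without them.

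## 1 INTRODUCTION

In the *linear submodular bandit problem* (Yue and Guestrin, 2011), a learner repeatedly presents a list of items and observes a noisy marginal gain for each item. The gains come from an unknown submodular function, which models a preference for diverse lists. A list of news articles, for example, may also have to respect a limit on reading time and a quota for each topic. Takemori et al. (2020) modeled such requirements by $l$ knapsacks and a $k$-system. Their algorithm AFSM-UCB runs a greedy procedure on *upper confidence bound (UCB) scores* for several thresholds and plays the most promising list. Their main theorem asserts that, if the regularization parameter $\lambda$ is at least the maximum list length $m$, then with probability at least $1-\delta$,

$$\mathrm{Reg}_\alpha(T)\le 8A\beta_T\sqrt{2mT\ln\det(\lambda^{-1}M_T)},\qquad \alpha=\frac{1}{(1+\varepsilon)(k+2l+1)}. \tag{1}$$

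The notation is recalled in Sections 4 and 5.

Their proof asks why the greedy procedure stopped and why each optimal element was rejected, and it treats each answer separately. We instead subtract the threshold price from the marginal gain of each optimal element and count how many of the resulting surpluses exceed a given level. The definition of a $k$-system bounds this count, and integrating over the level gives the approximation ratio.

### OUR CONTRIBUTIONS

1. We give a short, complete proof of (1), with the same ratio $\alpha$ and half the constant (Section 6.2). It also proves the kernelized version (Appendix A).
2. We correct two normalizations in the printed statement. The radius $\beta_t$ must contain $\sqrt\lambda B$ in place of $B$, and the feature bound $A$ cannot be arbitrarily small ($A\ge1$ suffices). If either correction is omitted, (1) is false (Proposition 2).
3. We obtain from the same computation a bound for every $\lambda>0$. This includes $\lambda=1$, where the printed and corrected radii coincide.

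## 2 RELATED WORK

### 2.1 SUBMODULAR MAXIMIZATION

Jenkyns (1976) and Korte and Hausmann (1978) analyzed the greedy algorithm for linear objectives on $k$-systems by comparing cardinalities on level sets of the weights. Fisher et al. (1978) treated submodular objectives; see also Calinescu et al. (2011, Appendix B). Our counting step adapts this classical idea.

The density threshold, the target value $\rho/2$ and the ratio $\alpha$ are due to Badanidiyuru and Vondrák (2014). Their method was developed further by Mirzasoleiman et al. (2016), Feldman et al. (2020) and Li et al. (2020). These offline analyses use exact marginal gains, whereas UCB scores need not have diminishing returns. Subtracting a multiple of the cost from a gain is the usual Lagrangian device, and a related quantity drives the local search of Badanidiyuru et al. (2020).

### 2.2 SUBMODULAR BANDIT PROBLEMS

Yu et al. (2016) extended the model of Yue and Guestrin (2011) to one knapsack, and Chen et al. (2017) extended it to kernels. More recent frameworks (Nie et al., 2023; Quinn and Aggarwal, 2026) concern full-bandit feedback and do not yield (1).

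The closest work is the proof of Takemori et al. (2020), which is the only proof of (1) known to us. We keep their selection of a good threshold, and their observation that the first selected score controls the cost of a later candidate. Table 1 lists what changes.

*Table 1: Comparison of the two proofs.*

| Step | Takemori et al. (2020) | This paper |
|---|---|---|
| Knapsacks | Two cases, by the cause of termination | One cost estimate |
| Optimal set | Split in two, with a bound for each part | Not split |
| $k$-system | An auxiliary algorithm, its analysis through the partition of Calinescu et al., and a coupling with the actual run | The definition, applied to a level set |
| Confidence widths | Carried through the combinatorial argument | Absent from it |
| Sum of widths | A lemma of Yue and Guestrin, and a limit for kernels | $\det(I+Q)\ge1+\operatorname{tr}Q$ |

The determinant step is standard for linear semi-bandits (Qin et al., 2014; Oetomo et al., 2019). In that setting, Takemura et al. (2021) handled small $\lambda$ at the price of an additive term, as we do in Theorem 1(b).

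## 3 DEFINITION

Let $\mathcal N$ be a nonempty finite set. We write $S+e$ for $S\cup\{e\}$, and $S^{(1:i)}$ for the first $i$ entries of a list $S$. Prefixes of $S$ include $\emptyset$ and $S$ itself.

### 3.1 SUBMODULAR FUNCTION

For $f:2^{\mathcal N}\to\mathbb R$, put $\Delta f(e\mid S)=f(S+e)-f(S)$. The function $f$ is *monotone* if all these gains are non-negative. It is *submodular* if $\Delta f(e\mid P)\ge\Delta f(e\mid S)$ whenever $P\subseteq S$ and $e\notin S$. If $f$ has both properties, adding the elements of a set $C$ one at a time gives

$$f(C)\le f(S\cup C)\le f(S)+\sum_{e\in C\setminus S}\Delta f(e\mid S).$$

### 3.2 $k$-SYSTEM AND KNAPSACK CONSTRAINTS

Let $\mathcal I\subseteq2^{\mathcal N}$ be nonempty and closed under taking subsets, and call its members independent. It is a *$k$-system* if, within each $Y\subseteq\mathcal N$, the sizes of any two maximal independent subsets differ by a factor of at most $k$. Consequently,

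$$P,C\in\mathcal I\ \text{ and }\ P+e\notin\mathcal I\text{ for all }e\in C\setminus P\quad\Longrightarrow\quad|C|\le k|P|. \tag{2}$$

Indeed, $P$ is then a maximal independent subset of $P\cup C$, and $C$ lies in another one.

Given additive costs $c_1,\dots,c_l$ with $c_j(e)>0$, a set $S$ is *feasible* if $S\in\mathcal I$ and $c_j(S)\le1$ for all $j$. Put $c=\sum_jc_j$. A feasible set has $c(S)\le l$, and an independent set with $c(S)\le1$ is feasible.

## 4 PROBLEM FORMULATION

We use the model of Takemori et al. (2020). Every singleton is feasible, and feasible sets have at most $m$ elements. In round $t$, the learner plays a feasible list $S_t=(e_t^{(1)},\dots,e_t^{(m_t)})$ and observes

$$y_t^{(i)}=\Delta f\big(e_t^{(i)}\mid S_t^{(1:i-1)}\big)+\eta_t^{(i)},\qquad i=1,\dots,m_t.$$

### 4.1 ASSUMPTIONS ON THE SCORE FUNCTION

The function $f$ is non-negative, monotone and submodular. It equals $\sum_{j=1}^dw_jf_j$, where the $f_j$ are known and $w$ is unknown. With $x(e\mid S)=(\Delta f_j(e\mid S))_{j=1}^d$, we have $\Delta f(e\mid S)=\langle w,x(e\mid S)\rangle$. We assume

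$$\|w\|\le B,\qquad\|x(e\mid S)\|^2\le A,\qquad0<\nu\le\max_{e\in\mathcal N}f(\{e\})\le\nu'.$$

Since singletons are feasible and $f$ is subadditive, an optimal feasible set $OPT$ satisfies $\nu\le f(OPT)\le\nu'|\mathcal N|$.

### 4.2 ASSUMPTIONS ON THE NOISE

Conditionally on $S_1,\dots,S_t$ and on all earlier noise variables, $\eta_t^{(i)}$ is $R$-sub-Gaussian. That is, the conditional expectation of $\exp(\xi\eta_t^{(i)})$ is at most $\exp(\xi^2R^2/2)$ for all $\xi\in\mathbb R$.

### 4.3 APPROXIMATION REGRET

Fix $\varepsilon>0$ and define

$$r=\frac2{k+2l+1},\qquad\alpha=\frac r{2(1+\varepsilon)},\qquad\mathrm{Reg}_\alpha(T)=\sum_{t=1}^T\big(\alpha f(OPT)-f(S_t)\big).$$

## 5 ALGORITHM

### 5.1 UCB SCORES

Fix $\lambda>0$ and $\delta\in(0,1)$. Write $x_t^{(i)}=x(e_t^{(i)}\mid S_t^{(1:i-1)})$ and $\|x\|_M=\langle x,Mx\rangle^{1/2}$. With sums over $s\le t$ and $i\le m_s$, let

$$M_t=\lambda I+\sum x_s^{(i)}\otimes x_s^{(i)},\qquad\hat w_t=M_t^{-1}\sum y_s^{(i)}x_s^{(i)},\qquad D_t=\ln\det(\lambda^{-1}M_t).$$

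The estimated gain is $\mu_t(e\mid S)=\langle\hat w_t,x(e\mid S)\rangle$, and its width is $\sigma_t(e\mid S)=\|x(e\mid S)\|_{M_t^{-1}}$. The confidence radius is the non-decreasing sequence

$$\beta_t=\sqrt\lambda\,B+R\sqrt{D_t+2+2\ln(1/\delta)}. \tag{3}$$

By the *printed radius* we mean the expression in Takemori et al. (2020), which has $B$ in place of $\sqrt\lambda B$.

For a list $S$, let $\mu_t(S)$ and $\sigma_t(S)$ be the sums of the estimates and widths of its entries, each taken relative to the preceding entries. The scores of an element and of a list are

$$\mathrm{ucb}_t(e\mid S)=\mu_{t-1}(e\mid S)+\beta_{t-1}\sigma_{t-1}(e\mid S),\qquad\mathrm{ucb}_t(S)=\mu_{t-1}(S)+3\beta_{t-1}\sigma_{t-1}(S).$$

Like the original proof, ours quotes a concentration inequality. Let $(\mathcal G_n)$ be a filtration, and let $X_n$ be a $\mathcal G_{n-1}$-measurable vector in a separable Hilbert space. Let $\eta_n$ be $\mathcal G_n$-measurable and $R$-sub-Gaussian given $\mathcal G_{n-1}$. Put $V_n=\lambda I+\sum_{s\le n}X_s\otimes X_s$. Then, with probability at least $1-\delta$, for all $n$,

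$$\Big\|\sum_{s\le n}\eta_sX_s\Big\|_{V_n^{-1}}\le R\sqrt{\ln\det(\lambda^{-1}V_n)+2\ln(1/\delta)}.$$

In $\mathbb R^d$, this is Theorem 1 of Abbasi-Yadkori et al. (2011). The general case, used only in Appendix A, is due to Abbasi-Yadkori (2013); see Whitehouse et al. (2023, Theorem 1).

**PROPOSITION 1.** *The event $\mathcal F$ on which*

$$|\mu_t(e\mid S)-\Delta f(e\mid S)|\le\beta_t\sigma_t(e\mid S)\quad\text{for all }t\ge0,\ e,\ S \tag{4}$$

*has probability at least $1-\delta$.*

*Proof.* Pad each round to $m$ observations with zero features and zero noise. We have $M_t(\hat w_t-w)=\sum\eta_s^{(i)}x_s^{(i)}-\lambda w$ and $\|\lambda w\|_{M_t^{-1}}\le\sqrt\lambda B$. The quoted inequality therefore gives $\|\hat w_t-w\|_{M_t}\le\beta_t$ for all $t$, and (4) follows by Cauchy–Schwarz. ∎

### 5.2 AFSM-UCB

Given a round $t$ and a threshold $\rho>0$, call $e\notin S$ *admissible for $S$* if

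$$S+e\text{ is feasible},\qquad\mathrm{ucb}_t(e\mid S)\ge\rho c(e),\qquad\mathrm{ucb}_t(e\mid\emptyset)\ge\rho c(e).$$

The two procedures of Takemori et al. (2020) are as follows. Ties are broken arbitrarily.

**Algorithm 1 (GM-UCB).** Start from the empty list $S$. While some element is admissible for $S$, append an admissible element with the largest $\mathrm{ucb}_t(e\mid S)$. Return $S$.

**Algorithm 2 (AFSM-UCB).** In round $t$, run GM-UCB for each threshold $\rho=r\nu(1+\varepsilon)^j$, $j=-1,0,1,\dots$, that is at most $r\nu'|\mathcal N|$. Among the returned lists, play one with the largest $\mathrm{ucb}_t(S)$.

## 6 MAIN RESULTS

### 6.1 STATEMENT OF THE MAIN RESULTS

**THEOREM 1.** *With probability at least $1-\delta$, AFSM-UCB satisfies the following for all $T\ge1$.*

*(a) If $\lambda\ge m$, then*

$$\mathrm{Reg}_\alpha(T)\le4\beta_T\sqrt{(1+A)\,mTD_T}.$$

*For $A\ge1$, this is at most half of the right-hand side of (1).*

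*(b) For any $\lambda>0$,*

$$\mathrm{Reg}_\alpha(T)\le4\beta_T\sqrt{mTD_T}+\alpha mB\sqrt A\,D_T.$$

*In particular, regard $A,B,R$ as constants, and let $\delta\le1/2$ and $1\le\lambda=O(d\ln\frac{mT}\delta)$. If $\lambda\ge m$ or $T\ge m$, then $\mathrm{Reg}_\alpha(T)=O(d\sqrt{mT}\ln\frac{mT}\delta)$.*

**REMARK 1.**

1. The last assertion covers every fixed $\lambda\ge1$ once $T$ is large. For $\lambda=1$, it covers the algorithm exactly as printed, for all $T\ge m$.
2. The proofs of (a) and (b) use only (4) and the fact that $\beta_t$ is non-negative and non-decreasing. Hence, for $A\ge1$, they also give (1) for the printed radius whenever (4) holds for that radius. What fails for the printed radius is the probability of (4).

The departures from the printed statement cannot be omitted.

**PROPOSITION 2.** *For every $\varepsilon>0$, there are noiseless instances with $k=l=1$, $d=2$, $B=1$ and $\lambda=m$ that show each of the following.*

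*(i) With the printed radius and $A=1$, the $\alpha$-regret can grow linearly in $T$, so (1) fails.*

*(ii) With either radius, (1) can fail when $A$ is small.*

*(iii) With either radius and $A=1$, one can have $\mathrm{Reg}_\alpha(1)=\alpha m/2$. Thus the rate $O(d\sqrt{mT}\ln\frac{mT}\delta)$ cannot hold uniformly over all $m$ and $T$.*

The instances are given in Appendix B. They play no part in the proof of Theorem 1.

### 6.2 PROOF OF THEOREM 1

We work on the event $\mathcal F$, so that $\mathrm{ucb}_t(e\mid S)\ge\Delta f(e\mid S)$ always holds. The next proposition is the entire combinatorial part of the proof.

**PROPOSITION 3.** *Let $0<\rho\le rf(OPT)$. Let GM-UCB return $S=(e_1,\dots,e_n)$, with scores $u_i=\mathrm{ucb}_t(e_i\mid S^{(1:i-1)})$. Then*

$$U:=f(\emptyset)+u_1+\dots+u_n\ge\rho/2.$$

*Proof.* Suppose that $U<\rho/2$. Each $u_i$ is at least $\Delta f(e_i\mid S^{(1:i-1)})$ and at least $\rho c(e_i)>0$, so $f(S)\le U$ and $\rho c(S)\le U$. For $e\in OPT\setminus S$, define the *surplus* $g(e)=\Delta f(e\mid S)-\rho c(e)$. By submodularity, every prefix $P$ of $S$ satisfies

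$$\mathrm{ucb}_t(e\mid P)\ge\Delta f(e\mid P)\ge\rho c(e)+g(e). \tag{5}$$

We claim that, for every $\tau\ge0$,

$$\big|\{e\in OPT\setminus S:g(e)>\tau\}\big|\le k\,\big|\{i:u_i>\tau\}\big|. \tag{6}$$

Let $P$ be the longest prefix of $S$ whose scores all exceed $\tau$, and let $g(e)>\tau$. By (5), $e$ is admissible for the empty list, so $n\ge1$ and $\rho c(e)\le\mathrm{ucb}_t(e\mid\emptyset)\le u_1\le U$. Hence $c(P+e)\le2U/\rho<1$. If $P+e$ were independent, then by (5) the element $e$ would be admissible for $P$ with a score above $\tau$. GM-UCB would then extend $P$ by an element with a score above $\tau$, contrary to the choice of $P$. Thus $P+e\notin\mathcal I$ for every such $e$, and (2) gives (6).

Integrating (6) over $\tau\ge0$ yields $\sum_e\max\{g(e),0\}\le k\sum_iu_i\le kU$. Therefore

$$f(OPT)\le f(S)+\sum_{e\in OPT\setminus S}\big(g(e)+\rho c(e)\big)\le(k+1)U+l\rho<\frac{k+1+2l}2\,\rho=\frac\rho r,$$

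which contradicts $\rho\le rf(OPT)$. ∎

*Proof of Theorem 1.* Since $\nu\le f(OPT)\le\nu'|\mathcal N|$, in each round $t$ the algorithm tries a threshold $\rho$ between $rf(OPT)/(1+\varepsilon)=2\alpha f(OPT)$ and $rf(OPT)$. Let $S$ be the list returned for it. Proposition 3, the choice of $S_t$ and (4) give

$$\alpha f(OPT)\le U\le f(\emptyset)+\mathrm{ucb}_t(S)\le f(\emptyset)+\mathrm{ucb}_t(S_t)\le f(S_t)+4\beta_{t-1}\sigma_{t-1}(S_t).$$

Put $q_t=\sum_i\|x_t^{(i)}\|_{M_{t-1}^{-1}}^2$. By Cauchy–Schwarz, for $t\le T$,

$$z_t:=\alpha f(OPT)-f(S_t)\le4\beta_T\sqrt{mq_t}. \tag{7}$$

The matrix $Q_t=M_{t-1}^{-1/2}(M_t-M_{t-1})M_{t-1}^{-1/2}$ has non-negative eigenvalues with sum $q_t$. Hence

$$D_t-D_{t-1}=\ln\det(I+Q_t)\ge\ln(1+q_t)\ge\frac{q_t}{1+q_t}=:p_t.$$

Since $D_0=0$, summation and Cauchy–Schwarz give

$$\sum_{t\le T}p_t\le D_T,\qquad\sum_{t\le T}\sqrt{p_t}\le\sqrt{TD_T}. \tag{8}$$

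If $\lambda\ge m$, then $q_t\le mA/\lambda\le A$, so $q_t\le(1+A)p_t$. Now (7) and (8) prove (a).

For (b), note that $z_t\le\alpha(f(OPT)-f(\emptyset))\le\alpha mB\sqrt A$ and $(1-p_t)\sqrt{q_t}\le\sqrt{p_t}$. Thus

$$z_t=(1-p_t)z_t+p_tz_t\le4\beta_T\sqrt{mp_t}+\alpha mB\sqrt A\,p_t,$$

and (8) applies again.

For the last assertion, put $L=d\ln(mT/\delta)$. Its hypotheses give $D_T\le d\ln(1+mTA/\lambda)=O(L)$ and $\beta_T=O(\sqrt L)$. Use (a) if $\lambda\ge m$, and use (b) with $m\le\sqrt{mT}$ if $T\ge m$. ∎

## 7 CONCLUSIONS

The approximation ratio of AFSM-UCB follows from the single counting inequality (6). That inequality requires only that the scores dominate the true marginal gains, so their lack of diminishing returns causes no difficulty. Proposition 3 therefore applies unchanged to any other optimistic estimator of the gains.

## APPENDIX

## A THE GENERALIZED REWARD MODEL

In the kernelized model, round $t$ begins with a context $\phi_t$ from a compact subset $\Phi$ of a Euclidean space. The score function $f_{\phi_t}$ is non-negative, monotone and submodular, with $\nu\le\max_ef_{\phi_t}(\{e\})\le\nu'$ and optimal feasible set $OPT_t$. The conditioning in Section 4.2 now includes the contexts seen so far.

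Let $\kappa$ be a continuous positive semidefinite kernel on $Z=\Phi\times2^{\mathcal N}\times\mathcal N$ with $\kappa(z,z)\le1$. Its reproducing kernel Hilbert space $\mathcal H$ is separable. We assume that the function $w:(\phi,S,e)\mapsto\Delta f_\phi(e\mid S)$ lies in $\mathcal H$ and has norm at most $B$.

Define $M_t,D_t,\mu_t,\sigma_t$ as in Section 5.1, using the features $\kappa(\cdot,(\phi,S,e))\in\mathcal H$. Let $\gamma_n$ be the maximum of $\frac12\ln\det(I+\lambda^{-1}K)$ over Gram matrices $K$ of $n$ points of $Z$. With $n_t=m_1+\dots+m_t$, take

$$\beta_t=\sqrt\lambda\,B+R\sqrt{2(\gamma_{n_t}+1+\ln(1/\delta))}.$$

**THEOREM 2.** *If $\lambda\ge m$, then with probability at least $1-\delta$, for all $T$,*

$$\sum_{t=1}^T\big(\alpha f_{\phi_t}(OPT_t)-f_{\phi_t}(S_t)\big)\le8\beta_T\sqrt{mT\gamma_{mT}}.$$

*Proof.* By the reproducing property, the gains are linear in the features, with $A=1$. The operator $M_t-\lambda I$ has the same nonzero eigenvalues as the Gram matrix of the observed features, so $D_t\le2\gamma_{n_t}$. Thus $\beta_t$ is at least the radius (3), and Proposition 1 holds with the same proof. Both $\gamma_n$ and $\beta_t$ are non-decreasing.

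The derivation of (7) involves one round only, so it applies to $f_{\phi_t}$. The derivation of (8) takes place in the span of the features observed up to round $T$, which is finite-dimensional and invariant under $M_0,\dots,M_T$. Hence the bound of Theorem 1(a) holds with $A=1$, and $D_T\le2\gamma_{mT}$ finishes the proof. ∎

**REMARK 2.** The appendix of Takemori et al. (2020) uses the Gaussian-process standard deviation, which is $\sqrt\lambda\,\sigma_t$ in our notation, with the multiplier $\tilde\beta_t=B+R\sqrt{2(\gamma_{n_t}+1+\ln(1/\delta))}$. This amounts to the radius $\sqrt\lambda\,\tilde\beta_t\ge\beta_t$. For those scores, the same proof gives the bound $8\sqrt\lambda\,\tilde\beta_T\sqrt{mT\gamma_{mT}}$.

Their statement omits the factor $\sqrt\lambda$ and is false without it. With the linear kernel, the instance of Proposition 2(iii) has $\tilde\beta_1=1$ and $\gamma_m\le1/2$. Its regret $\alpha m/2$ in the first round exceeds $8\sqrt{m/2}$ for large $m$.

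## B PROOF OF PROPOSITION 2

Let $\mathcal N$ be the disjoint union of sets $\mathcal N_1$ and $\mathcal N_2$, each of size $m$. Let $\mathcal I=\{S:|S|\le m\}$ and $c(e)=1/m$ for all $e$. For $a>0$, put

$$f_1(S)=a\,|S\cap\mathcal N_1|,\qquad f_2(S)=\tfrac a2\,|S\cap\mathcal N_2|.$$

Take $A=a^2$, $B=1$, $R=0$, $\lambda=m$ and $\nu=\nu'=\max_ef(\{e\})$. The printed radius is $1$, and the radius (3) is $\sqrt m$. Within a round, the score of an unselected element depends only on the part containing it. If $\mathcal N_1$ has the strictly larger score, every run of GM-UCB in that round returns $\mathcal N_1$ or $\emptyset$.

(i) Take $a=1$, $m>16/\alpha^2$ and $w=(m^{-1/2},1/2)$, and use the printed radius. Suppose that $\mathcal N_1$ has been played $n$ times and no other nonempty list has been played. The scores on $\mathcal N_1$ and $\mathcal N_2$ are then

$$\frac1{\sqrt m}\Big(\frac n{n+1}+\frac1{\sqrt{n+1}}\Big)\ge\frac1{\sqrt m}\qquad\text{and}\qquad\frac1{2\sqrt m},$$

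respectively. By induction, every $S_t$ is $\mathcal N_1$ or $\emptyset$. Since $f(\mathcal N_1)=\sqrt m$ and $f(\mathcal N_2)=m/4$,

$$\mathrm{Reg}_\alpha(T)\ge(\alpha m/4-\sqrt m)\,T,$$

and the coefficient of $T$ is positive. The right-hand side of (1) is at most $8\sqrt{2mT\ln(T+1)}$, which is smaller for large $T$.

(ii) and (iii) Take $w=(0,1)$. Since $\hat w_0=0$, the part $\mathcal N_1$ has the larger score in the first round for either radius. Hence $f(S_1)=0$ and $\mathrm{Reg}_\alpha(1)=\alpha am/2$. The choice $a=1$ proves (iii). Moreover, $D_1\le\ln(1+a^2)\le a^2$, so the right-hand side of (1) at $T=1$ is at most $8\sqrt2\,a^3m$. This is less than $\alpha am/2$ for small $a$, which proves (ii). ∎
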